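# Realizing Differential Control Designs for Discrete-Time Nonlinear Systems: Quadratic Storage versus General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex synthesis for nonlinear systems is often performed on the differential form of the plant, after which the differential controller is integrated along a path to a known reference. This bounds the distance to that reference. It need not bound the incremental gain, which compares any two closed-loop trajectories. We ask which incremental gain a differential design guarantees when any realization is allowed, for discrete-time plants with constant input matrices and disturbances of unrestricted size. If the storage function is a constant quadratic form and the argument of the nonlinearity is measured without noise, nothing is lost: an explicit output-feedback controller, which uses no reference, attains the differential gain bound. For other storage functions, we consider $x_{k+1}=f(x_k)+Bu_k+w_k$ with measured state, and a norm in which the differential form can be contracted at rate $\lambda<1$. For one input, the optimal incremental gain from $w$ to $x$ in that norm, over all causal controllers and in the worst case over $f$, is exactly $1/(1-\lambda\Lambda)$ if $\lambda\Lambda<1$, and infinite otherwise. Here $\Lambda$ is the least norm of a projection along the input direction. Hence, with three or more states, the quadratic norms are the only norms that always guarantee a finite incremental gain. With enough states and inputs, the optimal gain can be infinite for any prescribed $\lambda>0$. The plants with infinite gain are smooth and globally Lipschitz, and have uniformly bounded control contraction metrics.

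## I. Introduction

A bound on the incremental gain of a closed loop holds around every trajectory, which makes it a natural specification for tracking and disturbance rejection. Koelewijn, Tóth and Weiland [1] proposed a convex route to such a bound for *Discrete-Time* (DT) plants, following the continuous-time work [2]. They embed the differential form of the plant in a *Linear Parameter-Varying* (LPV) model, synthesize a controller for this model, and realize it by a path integral. *Control Contraction Metrics* (CCMs) use the same scheme with state-dependent or non-quadratic storage [3]–[5].

The realized controller contains a reference trajectory, including the disturbance that generates it. Its guarantee concerns pairs of trajectories of which one is that reference. This is called a universal gain in [6]. The bound for arbitrary pairs stated in [1, Theorem 11] does not follow, and Section IV gives a counterexample. This leaves the question behind the method open: if the differential design succeeds, is there a single controller with the corresponding incremental gain?

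Earlier work builds integrability into the controller class. In [7], the controller is *Linear Time-Invariant* (LTI) and receives the scheduling variable as an input, a structure regarded in [2] as a serious restriction. In [8], [9], convex conditions are derived for Lur'e plants with feedback that is linear in the state and the nonlinearity. The conditions of [9] are also necessary, for that controller class and quadratic metrics. In [10], an explicit policy is learned together with its metric. The parametrization of incrementally stabilizing controllers in [11] assumes that one such controller is available. For differentiable loops in which the measurement is also disturbed, Georgiou [12] showed that incremental stabilizability implies stabilizability by a linear time-varying controller. To our knowledge, the incremental gain that arbitrary controllers can obtain from a differential design has not been determined.

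This paper gives two complementary answers, both for DT plants with constant input matrices and unconstrained signals. First, a design with constant quadratic storage can be realized without loss whenever the argument of the nonlinearity is measured exactly. This delivers the guarantee sought in [1], without a reference trajectory or a disturbance observer. Second, for state feedback with additive disturbances and at least three states, no other norm can take the place of a quadratic one. For one input, we compute the worst-case loss exactly, over all causal controllers. The loss can be infinite, even when a state-dependent quadratic storage function exists.

Section II formulates the problem. Section III contains the results and their proofs. Examples follow in Section IV and conclusions in Section V.

### A. Notation

The Euclidean norm is $\|\cdot\|$, the $\ell_2$ norm is $\|\cdot\|_2$, and $\|\xi\|_P^2=\xi^\top P\xi$. A norm is *quadratic* if it equals $\|\cdot\|_P$ for some $P\succ0$. For a norm $V$ on $\mathbb R^n$, we write $\|\cdot\|_V$ for the induced matrix norm, $\|\cdot\|_*$ for the dual norm on row vectors, and $\|w\|_{2,V}^2=\sum_kV(w_k)^2$. The Jacobian of $f$ is $Df$, the pseudo-inverse of $H$ is $H^\dagger$, and $\operatorname{col}$ stacks its arguments. The prefix $\Delta$ denotes the difference between two trajectories. Finally, $\operatorname{sat}(r)=\max\{-1,\min\{1,r\}\}$.

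## II. Problem Definition

As in [1], the generalized plant is

$$
\begin{aligned}
x_{k+1}&=f(x_k)+B_{\rm w}w_k+B_{\rm u}u_k,\\
z_k&=h(x_k)+D_{\rm zw}w_k+D_{\rm zu}u_k,\\
y_k&=C_{\rm y}x_k+D_{\rm yw}w_k,
\end{aligned}\tag{1}
$$

with state $x_k\in\mathbb R^n$, disturbance $w$, control input $u$, performance output $z$ and measurement $y$. The maps $f,h$ are continuously differentiable on $\mathbb R^n$. All signals are unconstrained.

**Definition 1 (Incremental gain).** A closed loop with state $\chi$ has incremental gain at most $\gamma$ if there is a function $\varsigma\ge0$ with $\varsigma(\chi,\chi)=0$ such that any two trajectories with $w,w'\in\ell_2$ satisfy

$$\|\Delta z\|_2\le\gamma\|\Delta w\|_2+\varsigma(\chi_0,\chi_0').$$

Both trajectories are generated by the same controller.

The *differential form* of (1) is its linearization along trajectories, in variables $\delta x,\delta w,\dots$. An *LPV embedding* writes $Df(x)=A(\rho)$ and $Dh(x)=C(\rho)$, where the scheduling variable $\rho=\psi(x)$ lies in a set $\mathcal P$. A *differential controller* has the form

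$$\operatorname{col}(\delta x_{{\rm c},k+1},\delta u_k)=K(\rho_k)\operatorname{col}(\delta x_{{\rm c},k},\delta y_k).\tag{2}$$

We write $\chi=\operatorname{col}(x,x_{\rm c})$.

**Definition 2 (Measured nonlinearity).** The plant (1) has a measured nonlinearity if there is a matrix $S$ with $SD_{\rm yw}=0$ such that $Df(x)$ and $Dh(x)$ depend on $x$ only through $Hx$, where $H=SC_{\rm y}$.

The realization in [1] evaluates $\psi$ on the segment from the reference to $x_k$, and so uses the state components on which $\psi$ depends. Definition 2 lists these components in $y$. A differential controller designed without them remains valid after zero columns are added to $K$.

To study general storage functions, we use the special case

$$x_{k+1}=f(x_k)+Bu_k+w_k,\qquad z_k=y_k=x_k,\tag{3}$$

where $B$ has full column rank $n_{\rm u}$ and $1\le n_{\rm u}<n$. Given a norm $V$, put

$$[\xi]=\min_uV(\xi+Bu).$$

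**Definition 3 (Certified plants).** For $0<\lambda<1$, the class $\mathscr F(V,B,\lambda)$ consists of all continuously differentiable, globally Lipschitz maps $f$ with $f(0)=0$ and

$$[Df(x)\xi]\le\lambda V(\xi)\qquad\text{for all }x,\xi\in\mathbb R^n.\tag{4}$$

Integrating (4) gives $[f(x)-f(x')]\le\lambda V(x-x')$. For a known trajectory $(x^*,u^*,w^*)$, one can therefore choose $u_k-u_k^*$ to minimize $V\big(f(x_k)-f(x_k^*)+B(u_k-u_k^*)\big)$. For $x_0=x_0^*$, this gives the tracking bound

$$\|x-x^*\|_{2,V}\le\frac1{1-\lambda}\|w-w^*\|_{2,V}.\tag{5}$$

Condition (4) describes exactly what stabilizing LPV designs certify. The constructions in the next lemma are known from [13], [14].

**Lemma 4 (Norms and LPV designs).** *Say that an LPV embedding of (3) and a controller (2) achieve rate $\lambda$ if, for some $c_0$, every scheduling sequence in $\mathcal P$ gives $\|\delta\chi_k\|\le c_0\lambda^k\|\delta\chi_0\|$ when $\delta w=0$.*

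1. *If rate $\lambda$ is achieved, then (4) holds for some norm $V$.*
2. *If $f\in\mathscr F(V,B,\lambda)$, then every rate $\lambda_2>\lambda$ is achieved by an embedding and a controller that are affine in $\rho$ on a polytope.*

*Proof.* 1) Let $V_{\rm cl}(\delta\chi_0)$ be the supremum of $\lambda^{-k}\|\delta\chi_k\|$ over all $k\ge0$ and all scheduling sequences. This norm contracts by $\lambda$ at each step. Take $V(\xi)=\min_{\xi_{\rm c}}V_{\rm cl}(\operatorname{col}(\xi,\xi_{\rm c}))$.

2) Fix $\lambda_1\in(\lambda,\lambda_2)$. The Jacobians of $f$ lie in a compact subset of the interior of the convex set $\{A:[A\xi]\le\lambda_1V(\xi)\text{ for all }\xi\}$. Hence they lie in a polytope with vertices $A_i$ in that set. Choose a matrix $E$ whose columns lie in the unit ball of $V$ and whose absolutely convex hull contains the ball of radius $\lambda_1/\lambda_2$. Column by column, we find $U_i$ and $\Theta_i$ such that $A_iE+BU_i=E\Theta_i$ and $\Theta_i$ has induced 1-norm at most $\lambda_2$.

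Complete $E$ to an invertible matrix $T=\operatorname{col}(E,Z)$ and put $\eta=T^{-1}\delta\chi$. Let $\rho$ be the vector of convex weights of the vertices. The controller $\delta u_k=U(\rho_k)\eta_k$, $\delta x_{{\rm c},k+1}=Z\Theta(\rho_k)\eta_k$ gives $\eta_{k+1}=\Theta(\rho_k)\eta_k$. ∎

A *causal controller* for (3) is any sequence of maps $u_k=\kappa_k(x_0,\dots,x_k)$. It may depend on $f$, and it need not be continuous, time-invariant or finite-dimensional. The *optimal incremental gain* $\gamma^\star(f)\in[0,\infty]$ is the infimum of all $\Gamma$ for which some causal controller achieves

$$\|\Delta x\|_{2,V}\le\Gamma\|\Delta w\|_{2,V}\qquad\text{for all }w,w'\in\ell_2,\quad x_0=x_0'=0.\tag{6}$$

Whether $\gamma^\star(f)$ is finite does not depend on $V$. Our aims are to realize quadratic designs for (1), and to compare $\gamma^\star(f)$ with the tracking bound (5).

## III. Controller Realization

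### A. Overview

We proceed in three steps.

1. For constant quadratic storage and a measured nonlinearity, we replace the differential controller by an integrable one with the same certificate (Section III-B).
2. For any norm, we construct a certified plant (3) on which every controller with finite incremental gain must solve a static lifting problem (Sections III-C and III-D).
3. We solve the lifting problem for one input, which gives the exact worst-case gain and characterizes quadratic norms. For several inputs, we give a lower bound (Sections III-E and III-F).

### B. Realization under quadratic storage

Let (1) have a measured nonlinearity, and define

$$\varphi(x)=\operatorname{col}\big(f(x)-Df(0)x,\ h(x)-Dh(0)x\big).$$

For $\nu\in\ker H$, the map $x\mapsto\varphi(x+\nu)-\varphi(x)$ has zero Jacobian. It vanishes at $x=0$, because $D\varphi(t\nu)=D\varphi(0)=0$ for all $t$. Hence $\varphi(x_k)=\varphi(H^\dagger Sy_k)$ is available to the controller. Consider the strict dissipation inequality

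$$\|\Delta\chi_{k+1}\|_P^2+\|\Delta z_k\|^2\le\theta^2\big(\|\Delta\chi_k\|_P^2+\gamma^2\|\Delta w_k\|^2\big).\tag{7}$$

**Theorem 5 (Lossless realization).** *Let (1) have a measured nonlinearity. Fix the controller order, $P\succ0$ and $\gamma>0$. The following are equivalent, where each statement has its own constant $\theta\in(0,1)$.*

- *(a) Some differential controller (2) satisfies (7), with $\delta$ in place of $\Delta$, for all $x_k$, $\delta\chi_k$ and $\delta w_k$.*
- *(b) Some controller $\operatorname{col}(x_{{\rm c},k+1},u_k)=\kappa(x_{{\rm c},k},y_k)$, with $\kappa$ an arbitrary map, satisfies (7) for all pairs of states and disturbances.*
- *(c) There are constant matrices $K_1,K_2$ such that (b) holds for*

$$\operatorname{col}(x_{{\rm c},k+1},u_k)=K_1\operatorname{col}(x_{{\rm c},k},y_k)+K_2\,\varphi(H^\dagger Sy_k).\tag{8}$$

*Under (c), the closed loop is incrementally exponentially stable and has incremental gain at most $\gamma$.*

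*Proof.* Statement (c) contains (b). It gives (a) by differentiation, since the Jacobian of (8) is determined by $Df(x_k)$ and $Dh(x_k)$. Now assume (a) or (b).

Put $\zeta=\operatorname{col}(P^{1/2}\chi_k,\gamma w_k)$ and $v=\operatorname{col}(x_{{\rm c},k+1},u_k)$. There are constant matrices $\mathcal A,\mathcal B,\mathcal C,\mathcal E$ such that

$$\operatorname{col}(P^{1/2}\chi_{k+1},z_k)=F(\zeta)+\mathcal Bv,\qquad \operatorname{col}(x_{{\rm c},k},y_k)=\mathcal C\zeta,$$

where $F(\zeta)=\mathcal A\zeta+\mathcal E\varphi(x_k)$. Split $\zeta=\mu+\nu$ orthogonally, with $\mu=\mathcal C^\dagger\mathcal C\zeta$ and $\nu\in\ker\mathcal C$. As $\varphi(x_k)$ is a function of $\mathcal C\zeta$,

$$F(\mu+\nu)=F(\mu)+\mathcal T\nu,\qquad\mathcal T=\mathcal A(I-\mathcal C^\dagger\mathcal C).$$

The controller does not see $\nu$, so either hypothesis gives $\|\mathcal T\|\le\theta$. Fix $\vartheta\in(\theta,1)$ and let $W=(I-\vartheta^{-2}\mathcal T\mathcal T^\top)^{-1}\succ0$. Completing the square shows that, for every vector $g$,

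$$\max_{\nu\in\ker\mathcal C}\big(\|g+\mathcal T\nu\|^2-\vartheta^2\|\nu\|^2\big)=\|g\|_W^2.\tag{9}$$

Let $\mathcal L=-(\mathcal B^\top W\mathcal B)^\dagger\mathcal B^\top W$ and $\Pi=I+\mathcal B\mathcal L$, so that $\|\Pi g\|_W=\min_v\|g+\mathcal Bv\|_W$. We claim that

$$\|\Pi(F(\mu)-F(\mu'))\|_W\le\vartheta\|\mu-\mu'\|\qquad\text{for all }\mu,\mu'\perp\ker\mathcal C.\tag{10}$$

Under (b), apply (7) to the pair $\mu+\nu$, $\mu'$ and maximize over $\nu$ using (9). Under (a), the same argument at the point $\mu$, with variation $\delta\mu+\nu$, gives $\|\Pi DF(\mu)\delta\mu\|_W\le\vartheta\|\delta\mu\|$ for $\delta\mu\perp\ker\mathcal C$. Since $\Pi$ is constant, this integrates to (10).

Choose $v=\mathcal LF(\mu)$. This is (8) with

$$K_1=\mathcal L\mathcal A\mathcal C^\dagger,\qquad K_2=\mathcal L\mathcal E.\tag{11}$$

The closed-loop map is $\zeta\mapsto\Pi F(\mu)+\mathcal T\nu$. By (9) and (10), its squared increment is at most $\vartheta^2(\|\Delta\mu\|^2+\|\Delta\nu\|^2)=\vartheta^2\|\Delta\zeta\|^2$. This proves (c). Setting $\Delta w=0$ in (7) gives exponential convergence, and summing (7) gives $\|\Delta z\|_2\le\gamma\|\Delta w\|_2+\|\Delta\chi_0\|_P$. ∎

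*Remark 6.* The choice (11) is the central solution of Parrott's matrix completion problem [15]. It is integrable here because the unmeasured part $\mathcal T$ of the Jacobian is constant. The strict inequalities of [1, Lemma 8], solved with affine dependency on a polytope, supply (a). Thus the convex synthesis of [1] can be kept, with (11) as its realization step. By (b), no nonlinear controller has a better certificate of the form (7) than an LTI controller driven by $y$ and $\varphi$.

### C. Construction of a worst-case plant

Fix $V$, $B$ and $\lambda\in(0,1)$. Choose a complement $Y$ of $\operatorname{im}B$, and let $\pi_Y$ be the projection onto $Y$ along $\operatorname{im}B$. Then $[\cdot]$ is a norm on $Y$, and $[\pi_Y\xi]=[\xi]$.

For $\varepsilon>0$, call a bounded map $g:\mathbb R^n\to Y$ *$\varepsilon$-admissible* if

$$[g(x)-g(x')]\le\lambda'|\ell(x-x')|+\varepsilon'V(x-x')\qquad\text{for all }x,x',\tag{12}$$

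for some row vector $\ell$ with $\|\ell\|_*=1$ and some $\lambda',\varepsilon'\ge0$ with $\varepsilon'<\varepsilon$ and $\lambda'+\varepsilon'<\lambda$. The following plant contains approximate copies of all these maps at all large scales.

**Lemma 7 (Worst-case plant).** *For every $\bar\lambda\in(\lambda,1)$ there are $\varepsilon>0$ and a smooth map $f\in\mathscr F(V,B,\lambda)$, with values in $Y$ and bounded derivatives of every positive order, such that the following hold.*

1. *For every $\varepsilon$-admissible $g$ and all positive integers $N_j\to\infty$, there are points $p_j$ such that $f(p_j+N_jx)/N_j\to g(x)$ locally uniformly in $x$.*
2. *There are smooth bounded matrix functions $K(x)$ and $M(x)$, with $M$ uniformly positive definite, such that*

$$\|(Df(x)+BK(x))\xi\|_{M(x')}\le\bar\lambda\|\xi\|_{M(x)}\qquad\text{for all }x,x',\xi.\tag{13}$$

*Proof.* Let $\varepsilon>0$, to be fixed at the end. Multiplying an admissible $g$ by $\max\{0,1-V(x)/R\}$ increases $\varepsilon'$ by at most $\sup[g]/R$. Hence the compactly supported admissible maps are dense among the admissible maps, for locally uniform convergence. This topology is separable and metrizable. We can therefore choose a dense sequence $g_1,g_2,\dots$ of compactly supported admissible maps, with each term repeated infinitely often. Let $\ell_i$ belong to $g_i$ as in (12), and let the support of $g_i$ lie in the open $V$-ball of radius $R_i\ge i$.

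For all positive integers $i,N$, choose a ball of radius $NR_i$ with center $p_{i,N}$. Place these balls at $V$-distance at least 5 from each other and from the origin. Define

$$f_0(p_{i,N}+Nx)=Ng_i(x)\qquad\text{for }V(x)\le R_i,$$

and $f_0=0$ elsewhere. This map is locally, hence globally, $\lambda$-Lipschitz from $V$ to $[\cdot]$. Let $f$ be its convolution with a smooth probability density supported in the unit ball. Then $f\in\mathscr F(V,B,\lambda)$, its derivatives are bounded, and $[f-f_0]\le\lambda$. For 1), choose $i_j\to\infty$ with $g_{i_j}\to g$, and take $p_j=p_{i_j,N_j}$.

For 2), fix $C_0,C_1$ and $Q\succ0$, independently of $\varepsilon$, such that $V\le C_0[\cdot]$ on $Y$ and $\|\cdot\|_Q\le V\le C_1\|\cdot\|_Q$. Within distance 1 of ball $(i,N)$,

$$[Df(x)\xi]\le\lambda|\ell_i\xi|+\varepsilon V(\xi).$$

Outside these neighborhoods, $Df=0$. Choose a smooth row vector $\ell(x)$ with $\|\ell(x)\|_*\le1$ that equals $\ell_i$ on the neighborhood of each ball $(i,N)$. Set $M(x)=\ell(x)^\top\ell(x)+\varepsilon Q$.

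Take $\xi_i$ with $V(\xi_i)=\ell_i\xi_i=1$. On the neighborhood of ball $(i,N)$, put $K(x)=u(x)\ell_i$, where $V(Df(x)\xi_i+Bu(x))\le\lambda$. Put $K=0$ elsewhere. Then $K$ is bounded. The vector $\xi-(\ell_i\xi)\xi_i$ lies in $\ker\ell_i$ and has norm at most $2V(\xi)$. Therefore $\xi^+=(Df(x)+BK(x))\xi$ satisfies

$$V(\xi^+)\le\lambda|\ell(x)\xi|+2C_0\varepsilon V(\xi).$$

By the Cauchy–Schwarz inequality,

$$\|\xi^+\|_{M(x')}^2\le(1+\varepsilon)V(\xi^+)^2\le(1+\varepsilon)(\lambda^2+4C_0^2C_1^2\varepsilon)\|\xi\|_{M(x)}^2.$$

Choose $\varepsilon$ so that the last coefficient is less than $\bar\lambda^2$. The requirement $(1+\varepsilon)V(\xi^+)^2<\bar\lambda^2\|\xi\|_{M(x)}^2$ for all $\xi\ne0$ is open in $x$ and convex in $K$. A partition of unity therefore makes $K$ smooth and keeps it bounded. ∎

Inequality (13) says that $M$ is a uniformly bounded DT CCM. It holds for every successor state $x'$, and thus for every disturbance.

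### D. A lower bound for all causal controllers

The plant determines the next state modulo $\operatorname{im}B$, and the controller chooses the remaining component. We describe this choice for two-parameter families of states.

**Definition 8 (Sheets and lifts).** A *sheet* is a bounded map $G:\mathbb R^2\to Y$ with

$$[G(s,r)-G(s',r')]\le|s-s'|+|r-r'|.$$

A *$(c,C)$-lift* of $G$ is a map $\tilde G:\mathbb R^2\to\mathbb R^n$ with $\pi_Y\tilde G=G$ and

$$V\big(\tilde G(s,r)-\tilde G(s',r')\big)\le c|s-s'|+C|r-r'|.$$

A number $c>0$ is *obstructed* if, for every $C>0$, some sheet has no $(c,C)$-lift.

Below, $s$ parametrizes a perturbation that has built up over time, and $r$ parametrizes the most recent disturbance. The constant $C$ lets the controller react to that disturbance with any finite gain. The proof uses rescaling and differentiation, which are standard tools for Lipschitz maps [16].

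**Lemma 9 (Gain lower bound).** *Let $f$ be as in Lemma 7. If $c$ is obstructed, then*

$$\gamma^\star(f)\ge\sum_{i=0}^\infty(\lambda c)^i.$$

*Proof.* Suppose that a causal controller achieves (6) with $\Gamma<\infty$, and fix $\lambda'\in(0,\lambda)$. Let $x_i(w)$ be the state at time $i$ under a finite disturbance sequence $w$, extended by zeros. By causality,

$$x_i(w)-w_{i-1}\quad\text{depends only on }w_0,\dots,w_{i-2}.\tag{14}$$

Let $e=(e_0,\dots,e_{k-1})$ with all $V(e_i)=1$. Call $(\xi_1,\dots,\xi_k)$ an *asymptotic response* to $e$ if there are disturbances $w^j\in(\mathbb R^n)^k$ and positive integers $N_j\to\infty$ such that

$$\frac{x_i(w^j+N_jse)-x_i(w^j)}{N_j}\longrightarrow s\xi_i,\qquad i=1,\dots,k,\tag{15}$$

locally uniformly in $s\in\mathbb R$. By (6), every asymptotic response satisfies

$$\sum_{i=1}^kV(\xi_i)^2\le k\Gamma^2.\tag{16}$$

For $k=1$, (14) shows that $\xi_1=e_0$ is an asymptotic response. We show that every response with $\sigma:=V(\xi_k)>0$ can be extended by some $e_k,\xi_{k+1}$ with

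$$V(\xi_{k+1})\ge\lambda'c\,\sigma+1.\tag{17}$$

*Step 1: choice of a sheet.* Take $\ell$ with $\|\ell\|_*=1$ and $\ell\xi_k=\sigma$. As $n\ge2$, there is a row vector $m\ne0$ with $m\xi_k=0$ and $\|m\|_*<\min\{\varepsilon,\lambda-\lambda'\}$. The rows $\ell$ and $m$ are independent, so some vector $\eta$ satisfies $\ell\eta=0$ and $m\eta=1$. Put $C=\Gamma V(\eta)/\lambda'$, and choose a sheet $G$ that has no $(c,C)$-lift. The map $g(x)=\lambda'G(\ell x,mx)$ is $\varepsilon$-admissible, and

$$g(s\xi_k/\sigma+r\eta)=\lambda'G(s,r).$$

Let $p_j$ be the points that Lemma 7 provides for $g$ and $N_j$.

*Step 2: the controller produces a lift.* Define $w^j(s,r)$ by adding $p_j-x_k(w^j)+N_jr\eta$ to the last entry of $w^j+N_jse/\sigma$. By (14) and (15),

$$\frac{x_k(w^j(s,r))-p_j}{N_j}\longrightarrow s\xi_k/\sigma+r\eta$$

locally uniformly. Set

$$\tilde G_j(s,r)=\frac{x_{k+1}(w^j(s,r))-(I-\pi_Y)x_{k+1}(w^j(0,0))}{\lambda'N_j}.$$

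Since $w_k=0$, we have $\pi_Yx_{k+1}=f(x_k)$. Hence $\pi_Y\tilde G_j\to G$, and $\tilde G_j(0,0)\to G(0,0)$. By (6), the maps $\tilde G_j$ are uniformly Lipschitz, with constant $C$ in $r$. By the Arzelà–Ascoli theorem, we may pass to a subsequence that converges locally uniformly. Its limit $\tilde G$ is Lipschitz, has constant $C$ in $r$, and satisfies $\pi_Y\tilde G=G$.

This limit is not a $(c,C)$-lift, so some curve $\tilde G(\cdot,r_0)$ is not $c$-Lipschitz. A Lipschitz curve is the integral of its derivative. Hence this curve has, at some point $s_0$, a derivative $v$ with $V(v)>c$.

*Step 3: rescaling at $(s_0,r_0)$.* Replace $w^j$ by $w^j(s_0,r_0)$. By (14), the quotients in (15) still converge to $s\xi_i$ for $i\le k$. The corresponding quotient for $i=k+1$ converges to

$$\lambda'\big(\tilde G(s_0+\sigma s,r_0)-\tilde G(s_0,r_0)\big).$$

Let $d_j\to0$ bound the errors in these $k+1$ limits on $|s|\le1$. Put

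$$\bar N_j=\Big\lceil N_j\sqrt{d_j}+\sqrt{N_j}\Big\rceil,\qquad t_j=\bar N_j/N_j.$$

Then $\bar N_j\to\infty$, $t_j\to0$ and $d_j/t_j\to0$. The quotient at scale $\bar N_j$ and argument $s$ equals the quotient at scale $N_j$ and argument $t_js$, divided by $t_j$. At scale $\bar N_j$, the locally uniform limits are therefore $s\xi_i$ for $i\le k$, and $s\lambda'\sigma v$ for $i=k+1$.

Append $e_k=v/V(v)$ to $e$, and append zero to $w^j$. By (14), this gives an asymptotic response with $\xi_{k+1}=\lambda'\sigma v+e_k$. Its norm is $\lambda'\sigma V(v)+1$, which proves (17).

By induction, there are asymptotic responses of every length $k$ with $V(\xi_i)\ge\sum_{l=0}^{i-1}(\lambda'c)^l$. Insert this in (16), divide by $k$ and let $k\to\infty$. This gives $\Gamma\ge\sum_{l\ge0}(\lambda'c)^l$. Finally, let $\lambda'\uparrow\lambda$. ∎

### E. Optimal worst-case gain

Define the projection constant

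$$\Lambda(V,B)=\min\{\|I-BL\|_V:\ LB=I\}.\tag{18}$$

This is a convex program, and its value is at least 1.

**Theorem 10 (Exact worst-case gain).** *Let $V$ be any norm on $\mathbb R^n$, $n\ge2$. Let $B=b$ be a single nonzero column, let $0<\lambda<1$, and put $\Lambda=\Lambda(V,b)$. Then*

$$
\max_{f\in\mathscr F(V,b,\lambda)}\gamma^\star(f)=
\begin{cases}\dfrac1{1-\lambda\Lambda},&\lambda\Lambda<1,\\[2mm] \infty,&\lambda\Lambda\ge1.\end{cases}\tag{19}
$$

*The plant of Lemma 7 attains the maximum. If $\lambda\Lambda<1$ and $L$ solves (18), the static feedback $u_k=-Lf(x_k)$ achieves the bound (19) for every plant in the class.*

*Proof.* *Upper bound.* Since $(I-BL)B=0$, we have $V((I-BL)\xi)\le\Lambda[\xi]$. The static feedback therefore gives

$$V(\Delta x_{k+1})\le\lambda\Lambda V(\Delta x_k)+V(\Delta w_k).$$

If $\lambda\Lambda<1$, Young's convolution inequality yields the bound. This part holds for any number of inputs.

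*Lower bound.* By Lemma 9 and monotone convergence, it suffices to show that every $c\in(0,\Lambda)$ is obstructed. For $c<1$, take $G(s,r)=\operatorname{sat}(s)a$ with $a\in Y$ and $[a]=1$, and use $V\ge[\cdot]$.

Let $1\le c<\Lambda$. On $\mathbb B=\{a\in Y:[a]\le1\}$, define the bounded function

$$\tau(a)=\min\{t:V(a+tb)\le c\}.$$

The values of $t$ with $V(a+tb)\le c$ form the interval $[\tau(a),-\tau(-a)]$. Let $\hat\tau(a)$ be the supremum of $\sum_i\mu_i\tau(a_i)$ over all finite convex combinations $a=\sum_i\mu_ia_i$ in $\mathbb B$. This function is finite and concave, so it has a supergradient $\ell_0$ at the interior point $0$.

Suppose that $\hat\tau(0)\le0$. Then $\tau(a)\le\ell_0a$ on $\mathbb B$. Applying this also to $-a$ gives $\tau(a)\le\ell_0a\le-\tau(-a)$, that is, $V(a+b\ell_0a)\le c$. Thus $\pi_Y+b\ell_0\pi_Y$ has induced norm at most $c$. This matrix has the form $I-bL$ with $Lb=1$, which contradicts $c<\Lambda$.

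Hence there is a convex combination with

$$\sum_i\mu_ia_i=0,\qquad d:=\sum_i\mu_i\tau(a_i)>0.$$

Let $\alpha:\mathbb R\to Y$ be the 1-periodic polygonal curve that starts at $0$ and moves successively with velocity $a_i$ for time $\mu_i$. Then $[\alpha]\le1$, and

$$G(s,r)=\operatorname{sat}(r)\,\alpha(s)$$

is a sheet. Suppose that it has a $(c,C)$-lift, and write $\tilde G(s,\pm1)=\pm\alpha(s)+t_\pm(s)b$. Almost everywhere on edge $i$, the speed bound $c$ forces $t_+'\ge\tau(a_i)$ and $-t_-'\ge\tau(a_i)$. So $t_+-t_-$ increases by at least $2d$ in each period. At integer $s$, however, $|t_+(s)-t_-(s)|V(b)\le2C$. This contradiction shows that $c$ is obstructed. ∎

Theorem 10 resembles the result of Godefroy and Kalton [17] that a Lipschitz right inverse of a quotient map onto a separable Banach space can be replaced by a linear one. A controller need not define such an inverse, since it may use the whole state history.

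We now use the following form of the Blaschke–Kakutani theorem [18], [19]: *if $n\ge3$ and every line through the origin is the kernel of a linear projection of $V$-norm one, then $V$ is quadratic.*

**Theorem 11 (Characterization of quadratic storage).** *For a norm $V$ on $\mathbb R^n$, $n\ge3$, the following are equivalent.*

- *(a) $V$ is quadratic.*
- *(b) $\gamma^\star(f)\le1/(1-\lambda)$ for all $B$, all $\lambda\in(0,1)$ and all $f\in\mathscr F(V,B,\lambda)$.*
- *(c) $\gamma^\star(f)<\infty$ for all columns $b\ne0$, all $\lambda\in(0,1)$ and all $f\in\mathscr F(V,b,\lambda)$.*

*Proof.* Under (a), orthogonal projection gives $\Lambda(V,B)=1$, so the upper bound in the proof of Theorem 10 yields (b). Clearly (b) implies (c). If $V$ is not quadratic, the cited theorem provides $b$ with $\Lambda(V,b)>1$. Theorem 10 with $\lambda=1/\Lambda(V,b)$ then shows that (c) fails. ∎

### F. Plants with several inputs

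Bohnenblust [20] proved that every hyperplane of an $n$-dimensional normed space is the range of a projection of norm at most $2-2/n$. Applying this to $\{\ell:\ell b=0\}$ in the dual space and taking adjoints gives

$$\Lambda(V,b)\le2-2/n.\tag{20}$$

With one input, a rate $\lambda\le1/2$ therefore always guarantees a finite incremental gain. With several inputs, no positive rate does so in all dimensions. The proof uses alternating sums of Haar functions. Related constructions appear in the study of diamond graphs [21].

**Theorem 12 (No dimension-free rate suffices).** *Let $0<\lambda<1$, $J=\lceil2/\lambda\rceil$ and $n=4^J$, and let $V$ be the maximum norm on $\mathbb R^n$. There is a matrix $B$ for which the plant $f\in\mathscr F(V,B,\lambda)$ of Lemma 7 has $\gamma^\star(f)=\infty$.*

*Proof.* By Lemma 9, it suffices to find $B$ such that every $c\in(0,J/2)$ is obstructed.

*The input space.* Identify $\mathbb R^n$ with the real functions on $\{-1,1\}^{2J}$. Define $\mathsf h_j^\omega(\omega')=\omega_j\omega_j'$ if $\omega$ and $\omega'$ agree in their first $j-1$ entries, and $\mathsf h_j^\omega(\omega')=0$ otherwise. Let $\operatorname{im}B$ be the span of all $\mathsf h_j^\omega$ with $j$ odd. Its elements have the form

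$$u(\omega)=\sum_{t=1}^J\omega_{2t-1}\,u^t(\omega_1,\dots,\omega_{2t-2}).\tag{21}$$

The coefficient $u^t$ is the average of $\omega_{2t-1}u(\omega)$ over the entries $2t-1,\dots,2J$. Hence it is linear in $u$, and $|u^t|\le V(u)$.

Put $a^\omega=\sum_{t=1}^J\mathsf h_{2t}^\omega$. For fixed $\omega'$, the sequence $\mathsf h_1^\omega(\omega'),\mathsf h_2^\omega(\omega'),\dots$ consists of ones, then at most one $-1$, then zeros. Therefore

$$a^\omega(\omega)=J,\qquad[a^\omega]\le V\Big(\sum_{j=1}^{2J}(-1)^j\mathsf h_j^\omega\Big)\le2.\tag{22}$$

*The sheet.* Let $q\ge4$ be an even integer and put $\alpha_t(s)=(-1)^{\lfloor q^ts\rfloor}$. For $\beta\in\{-1,1\}^J$ and $s\in[0,1]$, define

$$\omega(\beta,s)=(\beta_1,\alpha_1(s),\dots,\beta_J,\alpha_J(s)),\qquad r_\beta=\sum_t\beta_tq^{-t},$$

$$\hat G(s,r_\beta)=\int_0^sa^{\omega(\beta,s')}\,ds'.$$

The $t$-th term of the integrand depends on $\beta$ only through $\beta_1,\dots,\beta_t$. On each interval of the grid with spacing $q^{1-t}$, it equals $\alpha_t$ times a fixed unit vector. Its integral from $0$ to $s$ thus has norm at most $q^{-t}$. If $\beta$ and $\beta'$ first differ at index $t$, it follows that

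$$V\big(\hat G(s,r_\beta)-\hat G(s,r_{\beta'})\big)\le\tfrac83q^{-t},\qquad|r_\beta-r_{\beta'}|\ge\tfrac43q^{-t}.$$

Interpolate $\hat G$ linearly between consecutive values $r_\beta$. Extend it to $\mathbb R^2$ by clamping each argument to its range. Then $\hat G$ is 2-Lipschitz in $r$. Together with (22), this shows that $G=\pi_Y\hat G/2$ is a sheet.

*The obstruction.* Let $\tilde G$ be a $(c,C)$-lift of $G$. The map $U=2\tilde G-\hat G$ takes values in $\operatorname{im}B$ and is $(2C+2)$-Lipschitz in $r$. Evaluate $2\partial_s\tilde G(s,r_\beta)$ at the coordinate $\omega(\beta,s)$. By (22), for almost every $s\in[0,1]$,

$$2c\ge J+\partial_sU(s,r_\beta)\big(\omega(\beta,s)\big).\tag{23}$$

Expand the last term by (21) and average uniformly over $s$ and $\beta$. To bound summand $t$, fix all $\beta_i$ with $i\ne t$ and one grid interval of length $q^{1-t}$. This fixes the argument $(\omega_1,\dots,\omega_{2t-2})$ of $U^t$. The choices $\beta_t=\pm1$ give values $r_\pm$ with $r_+-r_-=2q^{-t}$. The average over these two choices and over the interval is $q^{t-1}/2$ times the increment of $U^t(\cdot,r_+)-U^t(\cdot,r_-)$ across the interval. Its absolute value is at most $4(C+1)/q$.

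Thus (23) gives $2c\ge J-4J(C+1)/q$. For $c<J/2$ and any fixed $C$, this fails when $q$ is large. ∎

*Remark 13.* Suppose that a static or dynamic feedback makes (3) globally incrementally exponentially stable, uniformly in the disturbance and the initial time. Changing one entry of $w$ at a time then shows that (6) holds for some $\Gamma$. The plants with $\gamma^\star(f)=\infty$ in Theorems 10 and 12 therefore admit no such feedback, although they have the CCM (13).

## IV. Examples

### A. The path-integral realization

Consider

$$x_{1,k+1}=\tfrac12\sin x_{1,k}+w_{1,k},\qquad x_{2,k+1}=u_k+w_{2,k},\qquad z=y=x.$$

Take $\rho=\cos x_1$ and the differential controller $\delta u=\frac12\rho\,\delta x_2$. The differential closed loop is $\delta x_{k+1}=\frac12\rho_k\delta x_k+\delta w_k$. It satisfies Theorem 5(a) with $P=2I$ and any $\gamma>2$. The realization of [1, Theorem 10] around the zero trajectory is

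$$u=\frac{x_2}2\int_0^1\cos(tx_1)\,dt=\frac{x_2\sin x_1}{2x_1}.$$

At $x_1=\pi$, we have $\partial u/\partial x_1=-x_2/(2\pi)$, which is unbounded. Starting from the origin, the state at time 1 equals $w_0$. So the state at time 2 is not a Lipschitz function of $w_0$, and the incremental gain is infinite. For the same certificate, (11) gives $u=0$, whose incremental gain is at most 2.

### B. The tracking problem of [1]

The plant studied in [1] is

$$x_{1,k+1}=0.1x_{1,k}-x_{2,k},\qquad x_{2,k+1}=0.9\sin x_{1,k}+x_{2,k}+u_k.$$

Its controller is scheduled by $x_1$. Once $x_1$ is listed among the measurements, Definition 2 holds for the weighted plant. The differential synthesis is reported in [1] to give the bound 1.1, which we have not recomputed. Theorem 5 turns any such solution into an LTI controller with the additional inputs $x_1$ and $\sin x_1$. This controller has the same gain bound for every pair of reference signals, and it needs no feedforward trajectory.

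### C. The maximum norm

Let $V$ be the maximum norm and $b=\operatorname{col}(1,\dots,1)$. If $Lb=1$, row $i$ of $I-bL$ has absolute sum at least $2(1-L_i)$, and some $L_i\le1/n$. Together with (20), this gives $\Lambda=2-2/n$. Hence, for plants (3) with $n\ge3$ states and one input, a rate $\lambda$ guarantees a finite incremental gain for every norm exactly when

$$\lambda<\frac n{2n-2}.$$

For $n=3$, (5) and (19) give the following values.

| Differential rate $\lambda$ | Tracking bound (5) | Optimal worst-case incremental gain |
|---|---|---|
| 0.50 | 2 | 3 |
| 0.70 | 10/3 | 15 |
| 0.75 | 4 | $\infty$ |

The obstruction is easy to see here. The unit vectors $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$ sum to $b$, so they form a closed triangle modulo $b$. A unit-speed lift is a helix that advances by $b$ on each turn, while the helix over the negated triangle moves the opposite way. A controller with finite gain must keep the two lifts a bounded distance apart. Removing the drift requires speed $4/3$.

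## V. Conclusion

For DT plants with constant input matrices and a measured nonlinearity, a differential design with constant quadratic storage can be realized without loss by an LTI controller driven by the output and the nonlinearity. For the single-input state-feedback class (3), a design in a general norm guarantees exactly the gain (19). With at least three states, every non-quadratic norm certifies some plant for which no causal controller achieves a finite incremental gain. A uniformly bounded state-dependent quadratic metric does not exclude this either.

The lower bounds are worst-case statements, and their proofs use disturbances of arbitrarily large amplitude. The exact worst-case gain for several inputs remains open: we have shown that it is at most $1/(1-\lambda\Lambda(V,B))$ when $\lambda\Lambda(V,B)<1$, and that it can be infinite at any positive rate.
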